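# Keyword Optimization with a Limited Number of Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who buys search keywords fixes a policy before knowing how many queries the day will bring. With a single daily budget, the best policy buys a prefix of the keywords sorted by profit. Netzer [1] showed that this policy can earn far less than an oracle which knows the length of the day. We ask how much of this loss is recovered by dividing the money among $m$ campaigns, each with its own keywords and its own budget.

Let $\rho$ be the ratio between the longest and the shortest day. For large budgets, we prove that the worst-case loss of prefix policies against the oracle is a factor of exactly $1+\frac14\ln\rho$. With $m$ budgets and large enough $\rho$, the loss lies between $c_m\ln\rho$ and $c_m\ln\rho+3$, where

$$c_m=\sup_{r>1}\frac{r-1}{(\sqrt r+\sqrt m)^2\,\ln r}.$$

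We also compare $m$ budgets with a separate budget for every keyword, and with the best online policy. Here the worst-case loss is $(1+o(1))\,x/\ln x$ as $x=(\ln\rho)/m$ grows. None of these bounds depends on the number of keywords.

# Chapter 1: Introduction

## 1.1 Budgets in Search-Based Advertising

An advertiser with one daily budget has to compromise between short and long days. On a short day it pays to buy many keywords, since otherwise money is left over. On a long day the same choice spends the money on mediocre queries before most of the valuable ones arrive.

Separate budgets ease this conflict. The advertiser can place the common, mediocre keywords in one campaign and the rare, valuable ones in another. On a long day the first campaign closes early and the second goes on buying. This needs no forecast and no intervention during the day. We study what a given number of such budgets is worth.

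## 1.2 Keyword Optimization in Stochastic Models

Rusmevichientong and Williamson [2] showed that prefix policies are nearly optimal when the number of queries is concentrated. Muthukrishnan, Pál and Svitkina [3] proved that a fractional prefix is optimal when the total volume is random and the keyword proportions are fixed.

Our starting point is the thesis of Netzer [1], which uses two different kinds of control. In its offline model every keyword may have its own budget, and Claim 1 there gives an example in which this raises the profit by a factor of $3/2$. Its stochastic model has a single budget and a buying probability for each keyword, and Claim 9 shows that prefix policies are then optimal.

The thesis goes on to compare prefix policies with an oracle that is told the length of each day. Its Claims 12 and 13 give gaps of $(k-1)/15$ for $k$ keywords and about $3/2$ for two keywords. It does not consider separate budgets in the stochastic model.

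## 1.3 Allocation with an unknown horizon

Hajiaghayi, Kleinberg and Sandholm [4] showed that an unknown horizon rules out constant competitive ratios. For horizons of length at most $n$, Alijani et al. [5] proved a lower bound of $\Omega(\log n/\log\log n)$, even when the distribution of the horizon is known.

The closest work is that of Balseiro, Kroer and Kumar [6], in which the horizon lies in a window of ratio $\rho$. They show that pacing for one fixed guess of the horizon can lose a factor of $\sqrt\rho$. They achieve an asymptotic ratio of $1+\ln\rho$ by varying the spending rate over time, and prove a lower bound of $\tilde\Omega(\ln\rho)$. Their model is more general than ours, with several resources and an unknown request distribution.

Separate budgets resemble the booking limits of revenue management, which Ball and Queyranne [7] analyzed for adversarial arrivals in terms of the fares. Perez-Salazar, Singh and Toriello [8] studied policies with few thresholds when the horizon is known. We know of no earlier work that determines the loss under an unknown horizon as a function of the number of budgets.

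We borrow several tools. The binomial estimate in Lemma 1 follows Gallego and van Ryzin [9], and the relaxation in Lemma 3(b) is of the type studied by Bai et al. [10]. Lemma 4 uses systematic sampling [11]. Lemma 5 adapts the weight-shifting idea of Motzkin and Straus [12]. Geometric lower-bound instances are standard [1, 4, 5]. The hyperbolic tangent expression in Theorem 11 also arises as the magnitude of equally spaced points on a line [13].

## 1.4 Main results

Chapter 2 defines policies with $m$ budgets and relates them to deterministic spending schedules.

In Chapter 3 we determine the worst-case loss $L_m(\rho)$ of $m$ budgets against the oracle. For one budget and $k$ keywords the loss is exactly

$$1+(k-1)\tanh\frac{\ln\rho}{4(k-1)}.$$

This tends to $k$ as $\rho$ grows, which gives the sharp form of Claims 12 and 13 of [1]. It tends to $1+\frac14\ln\rho$ as $k$ grows. Thus, in the keyword model, one fixed prefix already improves on the guarantee $1+\ln\rho$ of [6]. For every $m$ we prove that

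$$c_m\ln\rho\;\le\;L_m(\rho)\;\le\;c_m\ln\rho+3\qquad\text{whenever } c_m\ln\rho\ge 2m .$$

| $m$ | 1 | 2 | 3 | 4 | 10 | 100 | $m\to\infty$ |
|---|---|---|---|---|---|---|---|
| $c_m$ | 0.25 | 0.187 | 0.165 | 0.153 | 0.125 | 0.090 | $(1+o(1))/\ln m$ |

For large $\rho$, a second budget removes about a quarter of the loss, and ten budgets remove about half.

In Chapter 4 we compare $m$ budgets with the best online policy on the same instance. The worst-case loss is $(1+o(1))\,x/\ln x$, where $x=(\ln\rho)/m$, and it is already attained against per-keyword budgets. Hence $\Theta(\ln\rho)$ budgets are necessary and sufficient to come within a constant factor of a budget for every keyword.

All of these results concern large daily budgets and known keyword frequencies, and we do not address learning. For $m\ge2$ and moderate $\rho$ we obtain bounds, but not the exact loss.

# Chapter 2: Stochastic Keyword Optimization with Several Budgets

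In this chapter we add separate budgets to the stochastic model of [1]. We then bound the profit of the resulting policies from both sides by deterministic quantities.

## 2.1 Model definition

An instance $\Phi$ has keywords $w_1,\dots,w_k$ with unit costs, profits $\pi_1\ge\dots\ge\pi_k>0$, and probabilities $\lambda_i>0$ that sum to one. The daily budget is an integer $B$. The number $N\ge1$ of queries in a day has a distribution with finite support. The queries are drawn i.i.d. from $\lambda$, independently of $N$.

We write $X=N/B$ and let $a$ be the smallest value of $X$. The instance has *spread* at most $\rho$ if $X\le\rho a$ always. We set

$$S(t)=\Pr[X>t],\qquad H(t)=E[\min(X,t)]=\int_0^tS(u)\,du .$$

A *policy with $m$ budgets* consists of $m$ campaigns. Campaign $g$ has an integer budget $B_g\ge0$ and a vector $x^g\in[0,1]^k$, where $\sum_gx^g_i\le1$ for all $i$. Each query of keyword $w_i$ is independently assigned to campaign $g$ with probability $x_i^g$, and is skipped with the remaining probability. An assigned query is bought unless the budget of its campaign or the daily budget is exhausted. We allow $\sum_gB_g>B$.

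For $m=1$ and $B_1=B$ these are the policies of Chapter 3 of [1]. Giving each keyword its own campaign yields the per-keyword budgets of Chapter 2 of [1].

We compare three expected daily profits.

1. $OPT_m$ is that of the best policy with $m$ budgets.
2. $ON$ is that of the best online policy. Such a policy decides on each query when it arrives, buys at most $B$ queries, and does not know $N$. Clearly $OPT_m\le ON$.
3. $ORC$ is that of the oracle, called $P\text{-}OPT$ in [1]. It is told $N$ and then chooses a policy with one budget.

The worst-case losses are

$$L_m(\rho)=\limsup_{B\to\infty}\ \sup_\Phi\frac{ORC}{OPT_m},\qquad A_m(\rho)=\limsup_{B\to\infty}\ \sup_\Phi\frac{ON}{OPT_m},$$

where $\Phi$ ranges over instances with budget $B$ and spread at most $\rho$. We write $L_m(\rho,k)$ when $\Phi$ is restricted to at most $k$ keywords.

## 2.2 Prefix policies and schedules

The *mass* of a vector $x\in[0,1]^k$ is $\sum_i\lambda_ix_i$. Among vectors of mass at most $q$, the profit per query $\sum_i\lambda_i\pi_ix_i$ is maximized by the prefix $(1,\dots,1,b,0,\dots,0)$ of mass $\min(q,1)$. With $\Lambda_i=\lambda_1+\dots+\lambda_i$ and $\pi_{k+1}=0$, this maximum is

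$$R(q)=\sum_{i=1}^k(\pi_i-\pi_{i+1})\min(q,\Lambda_i).$$

The function $R$ is concave and nondecreasing, and $R(0)=0$. We also define

$$V(s)=sR(1/s)=\sum_{i=1}^k(\pi_i-\pi_{i+1})\Lambda_i\min(s,1/\Lambda_i).\tag{1}$$

A *schedule* is a nonincreasing function $q:[0,\infty)\to[0,\infty)$ that takes finitely many values and satisfies $\int q\le1$. It describes buying the prefix of mass $q(t)$ after $Bt$ queries. Its value is

$$\mathrm{val}(q)=E\int_0^XR(q(t))\,dt=\int_0^\infty S(t)R(q(t))\,dt .$$

An *$m$-step* schedule takes at most $m$ positive values. Let $F_m$ be the supremum of the values of $m$-step schedules.

**Lemma 1** *Let $B\ge8m$ and let $q$ be an $m$-step schedule. There is a policy with $m$ budgets whose expected profit on a day of any length $Bs$ is at least*

$$\big(1-O((m/B)^{1/3})\big)\,B\int_0^sR(q(t))\,dt ,$$

*where the implied constant is absolute. In particular, $OPT_m\ge(1-O((m/B)^{1/3}))BF_m$.*

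**Proof:** We first note that a binomial variable $Z$ with mean $\mu$ and an integer $b\ge1$ satisfy

$$E[\min(Z,b)]\ge\Big(1-\frac1{2\sqrt b}\Big)\min(\mu,b).\tag{2}$$

By lowering the success probability we may assume $\mu\le b$. Then

$$2E[(Z-b)_+]=E|Z-b|-(b-\mu)\le\sqrt{\mu+(b-\mu)^2}-(b-\mu)\le\mu/\sqrt b .$$

After rearranging and squaring, the last inequality follows from $1\le2(b-\mu)/\sqrt b+\mu/b$. This proves (2).

We may assume $q\le1$, since $R$ is constant beyond $1$. Let the positive values of $q$ be $q_1>\dots>q_l$, let their steps end at $t_1<\dots<t_l$, and put $q_{l+1}=0$. With $\delta_g=q_g-q_{g+1}$ we have $\sum_g\delta_gt_g=\int q\le1$.

Let $x^g$ be the prefix of mass $q_g$ minus the prefix of mass $q_{g+1}$. Put $b=\lceil(B/m)^{2/3}\rceil\le B/m$ and

$$B_g=b+\lfloor(B-mb)\delta_gt_g\rfloor .$$

These budgets sum to at most $B$, so each campaign is limited only by its own budget. Also $B_g\ge b$ and $B_g\ge(B-mb)\delta_gt_g$.

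The number of queries assigned to campaign $g$ is binomial with mean $Bs\delta_g$. By (2), the campaign buys at least $\kappa B\delta_g\min(s,t_g)$ queries in expectation, where $\kappa=(1-mb/B)(1-1/(2\sqrt b))$. Given the assignments, each of its queries has expected profit $(R(q_g)-R(q_{g+1}))/\delta_g$. The total expected profit is therefore at least

$$\kappa B\sum_g\big(R(q_g)-R(q_{g+1})\big)\min(s,t_g)=\kappa B\int_0^sR(q(t))\,dt .\qquad∎$$

**Lemma 2** *Both $ORC$ and $ON$ are at most $B\,E[V(X)]$. Moreover, $ORC\ge(1-O(B^{-1/3}))\,B\,E[V(X)]$.*

**Proof:** Fix $N=Bs$ and any buying rule. Let $N\lambda_ix_i$ be the expected number of purchases of $w_i$. Then $x\in[0,1]^k$ has mass at most $1/s$, so the expected profit is at most $NR(1/s)=BV(s)$. For the lower bound, the oracle applies Lemma 1 to the one-step schedule that equals $1/s$ on $[0,s)$. ∎

For upper bounds on the profit we use the quantity

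$$U_m=\sup\Big\{\sum_{g=1}^mR(q_g)H(t_g)\ :\ q_g,t_g\ge0,\ \sum_{g=1}^mq_gt_g\le1\Big\}.$$

**Lemma 3** *(a) $OPT_m\le BU_m$.*

*(b) There is a schedule $q\le1/a$, vanishing on $[\rho a,\infty)$, with $ON\le B\,\mathrm{val}(q)$. If $N$ takes at most $m$ values, then $ON\le BU_m$.*

**Proof:** In both parts we run the policy on a day of maximal length, and count only the profit from the first $N$ queries. The run is independent of $N$.

(a) Let $q_g$ be the mass of $x^g$. Let $\tau_g$ be the number of queries that arrive while neither $B_g$ nor $B$ is exhausted, and put $t_g=E[\tau_g]/B$. The event $\tau_g\ge i$ is determined before query $i$ arrives. Hence campaign $g$ spends $q_gE[\tau_g]$ in expectation over the whole run, which gives $\sum_gq_gt_g\le1$. For the same reason, its expected profit is at most

$$R(q_g)\sum_i\Pr[N\ge i]\Pr[\tau_g\ge i]=R(q_g)\,E[\min(N,\tau_g)]\le B\,R(q_g)H(t_g).$$

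The last step is Jensen's inequality.

(b) Let $u_i$ be the probability that the best online policy buys query $i$. Then $\sum_iu_i\le B$ and $ON\le\sum_i\Pr[N\ge i]R(u_i)$. Sort the $u_i$ in nonincreasing order, and then average them over each maximal range on which $\Pr[N\ge i]$ is constant. Neither operation decreases the bound. Set $q(t)=u_i$ on $[(i-1)/B,i/B)$, and $q=0$ after the longest day. This schedule is constant on $[0,a)$, so $q\le1/a$.

If $N$ takes at most $m$ values, then $q$ is an $m$-step schedule. A step of height $q_g$ and length $t_g$ contributes at most $R(q_g)H(t_g)$, because $S$ is nonincreasing. Hence $\mathrm{val}(q)\le U_m$. ∎

# Chapter 3: Competing with the Day-Length Oracle

In this chapter we determine $L_m(\rho)$. We first bound the loss on an instance by an explicit sum over the corners of the oracle's profit function. We then bound this sum over all instances, and construct a matching instance.

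## 3.1 The weight of a profit curve

A *profit curve* is a function

$$W(s)=\sum_{j=0}^nd_j\min(s,s_j),\qquad d_j>0,\quad0<s_0<\dots<s_n .$$

Equivalently, it is a nonzero, concave, piecewise linear function that vanishes at $0$ and is eventually constant. We call the $s_j$ its *corners*. The slope drops by $d_j$ at $s_j$. The *weight* of the curve is

$$C_m(W)=\sum_{j=0}^n\mu_j,\qquad\mu_j=\frac{d_js_j}{W(ms_j)} .$$

Given an instance of spread at most $\rho$, its *truncated curve* $W$ agrees with $V$ on $[a,\rho a]$, is linear on $[0,a]$, and is constant after $\rho a$. It is a profit curve with corners in $[a,\rho a]$, and it satisfies $W\le V$ and $W(X)=V(X)$. Truncation creates a corner at an endpoint only if it removes one beyond that endpoint. So by (1), $W$ has at most $k$ corners.

The weight has a simple meaning. A campaign that spends a $1/m$ share of the budget evenly until time $s_j$ earns at the rate

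$$R\Big(\frac1{ms_j}\Big)\ge\frac{W(ms_j)}{ms_j}=\frac{d_j}{m\mu_j}.\tag{3}$$

If profits were additive, then $m\mu_j$ such campaigns for each $j$ would match the oracle on every day. That is $mC_m(W)$ campaigns in all, and we can afford $m$. Profits are not additive, because campaigns compete for the same queries. The next lemma shows that this competition costs little.

**Lemma 4** *Let $W$ be the truncated curve of an instance, and let $C\ge C_m(W)$. If $m=1$, then $E[V(X)]\le CF_1$. If $C>m$, then*

$$E[V(X)]\le\Big(C+\frac C{C-m}\Big)F_m .$$

**Proof:** Place consecutive half-open intervals $I_0,\dots,I_n$ of lengths $\mu_0,\dots,\mu_n$ on the line, starting at $0$. Let $h=C/m$ and draw $u$ uniformly from $[0,h)$. Select the corner $s_j$ if $I_j$ meets the progression $u+h\mathbb Z$. At most $m$ corners $t_1<\dots<t_l$ are selected.

Put $t_0=0$, and let $q(t)=1/(mt_g)$ on $[t_{g-1},t_g)$ and $q(t)=0$ for $t\ge t_l$. Each step has integral at most $1/m$, so $q$ is an $m$-step schedule.

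Let $Y$ be the continuous function on $[0,\infty)$ that decreases linearly by $d_j$ across $I_j$ and is zero after $I_n$. Fix a time $t>0$ that is not a corner, and put $\xi=\sum_{s_j<t}\mu_j$. Then $Y(\xi)=W'(t)$.

The first point of the progression at or after $\xi$ is uniform on $[\xi,\xi+h)$. If it lies in $I_j$, then $q(t)=1/(ms_j)$. By (3),

$$E[R(q(t))]\ge\frac1{mh}\int_\xi^{\xi+h}(-Y')=\frac{Y(\xi)-Y(\xi+h)}C.\tag{4}$$

For $m=1$ we have $Y(\xi+h)=0$. For $C>m$ we claim that

$$Y(\xi+h)\le\frac{Y(\xi)}{C-m+1}.\tag{5}$$

Assume $Y(\xi+h)>0$, so that $\xi+h\in I_i$ for some $i$. The range $[\xi,\xi+h)$ is covered by the intervals of two kinds of corners.

1. Corners with $s_i/m\le s_j\le s_i$. Their intervals have total length at most $\sum_{j\le i}d_js_j/W(s_i)\le1$.
2. Corners with $t<s_j<s_i/m$. For these, $W(ms_j)\ge ms_j\sum_{j'\ge i}d_{j'}\ge ms_jY(\xi+h)$, and so $\mu_j\le d_j/(mY(\xi+h))$. Their intervals lie inside $[\xi,\xi+h]$, so their drops $d_j$ sum to at most $Y(\xi)-Y(\xi+h)$.

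Therefore

$$\frac Cm=h\le1+\frac{Y(\xi)-Y(\xi+h)}{mY(\xi+h)},$$

which is (5).

By (4) and (5), $E[R(q(t))]\ge W'(t)/C'$, where $C'=C$ in the first case of the lemma and $C'=C+C/(C-m)$ in the second. Integrating gives $E\int_0^sR(q(t))\,dt\ge W(s)/C'$ for every $s$. Averaging over $s=X$, some outcome of $u$ yields $\mathrm{val}(q)\ge E[V(X)]/C'$. ∎

The random schedule depends on the distribution of $X$ only through the window $[a,\rho a]$. Its guarantee holds for each day length in the window separately.

## 3.2 Bounding the weight

The terms of $C_m(W)$ interact, since $W(ms_j)$ depends on all the corners between $s_j$ and $ms_j$. We call a curve *separated* if $s_{j+1}>ms_j$ for all $j$. The key step is that only separated curves need to be considered.

**Lemma 5** *For every profit curve $W$ there is a separated profit curve $W^*$, whose corners are among those of $W$, with $C_m(W^*)\ge C_m(W)$.*

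**Proof:** Suppose that $W$ is not separated, and let $i$ be the smallest index with $s_{i+1}\le ms_i$. Define $W_\tau$ to equal $\tau W$ on $[0,s_i]$, to equal $W$ on $[s_{i+1},\infty)$, and to be linear in between. Its slope drops are $\tau d_j$ for $j<i$, and $d_j$ for $j>i+1$. The remaining two are

$$d_i(\tau)=\tau W'(s_i-)-\frac{W(s_{i+1})-\tau W(s_i)}{s_{i+1}-s_i},\qquad d_{i+1}(\tau)=\frac{W(s_{i+1})-\tau W(s_i)}{s_{i+1}-s_i}-W'(s_{i+1}+).$$

Both are affine in $\tau$ and positive at $\tau=1$. The first is negative at $0$, so it vanishes at some $\tau_-\in(0,1)$. The second is strictly decreasing, so it vanishes at some $\tau_+>1$. Thus $W_\tau$ is a profit curve for $\tau\in[\tau_-,\tau_+]$, and it has fewer corners than $W$ at both endpoints.

We claim that $C_m(W_\tau)$ is affine on this range. For $j<i$, the minimality of $i$ gives $ms_j<s_{j+1}\le s_i$. The numerator and the denominator of $\mu_j$ are then both multiplied by $\tau$, and $\mu_j$ does not change. For $j\ge i$ we have $ms_j\ge s_{i+1}$. The denominator of $\mu_j$ is then constant, and its numerator is affine.

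Hence one of the two endpoints has weight at least $C_m(W)$. We move to that endpoint and repeat until the curve is separated. ∎

We now define

$$\psi_m(r)=\frac{r-1}{(\sqrt r+\sqrt m)^2},\qquad G(\alpha,\beta)=\frac{\beta-\alpha}{1+(m-1)\alpha},\qquad\omega(\alpha)=\frac\alpha{1-\alpha}.$$

In this notation $c_m=\sup_{r>1}\psi_m(r)/\ln r$.

**Claim 6** *Let $0<\alpha<\beta<1$ and $\omega(\beta)=r\,\omega(\alpha)$. Then $G(\alpha,\beta)\le\psi_m(r)$, with equality when $\omega(\alpha)=1/\sqrt{rm}$.*

**Proof:** Put $v=\omega(\alpha)$, so that $\alpha=v/(1+v)$ and $\beta=rv/(1+rv)$. Then

$$G(\alpha,\beta)=\frac{(r-1)v}{(1+rv)(1+mv)}=\frac{r-1}{r+m+1/v+rmv}.$$

Finally, $1/v+rmv\ge2\sqrt{rm}$, with equality at $v=1/\sqrt{rm}$. ∎

**Lemma 7** *Let $W$ be a profit curve with at most $k$ corners, all in $[a,\rho a]$. There are numbers $r_1,\dots,r_n>1$, with $0\le n\le k-1$ and $\prod_jr_j\le\rho$, such that*

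$$C_m(W)\le1+\sum_{j=1}^n\psi_m(r_j).$$

*In particular, $C_m(W)\le1+c_m\ln\rho$.*

**Proof:** By Lemma 5 we may assume that $W$ is separated, with corners $s_0,\dots,s_n$. Put

$$\alpha_j=\frac{s_jW'(s_j+)}{W(s_j)},\qquad\beta_j=\frac{s_jW'(s_j-)}{W(s_j)} .$$

Then $\alpha_j<\beta_j$. We have $\beta_0=1$ and $\alpha_n=0$, and the other values lie in $(0,1)$. Since $W$ is linear on $[s_j,ms_j]$, we have $W(ms_j)=W(s_j)(1+(m-1)\alpha_j)$. Hence $\mu_j=G(\alpha_j,\beta_j)$.

On $[s_{j-1},s_j]$ write $W(s)=\theta+\eta s$, where $\theta,\eta>0$. There $\omega(s\eta/W(s))=s\eta/\theta$, and so

$$\frac{\omega(\beta_j)}{\omega(\alpha_{j-1})}=\frac{s_j}{s_{j-1}}>1.\tag{6}$$

We next change the way the $\alpha$'s are paired with the $\beta$'s. Let $e_j=\min(\alpha_0,\dots,\alpha_j)$, and for $j\ge1$ let $\alpha_j'=\max(e_{j-1},\alpha_j)$. By (6), $e_{j-1}\le\alpha_{j-1}<\beta_j$, so $0<\alpha'_j<\beta_j<1$. We claim that

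$$G(e_{j-1},1)+G(\alpha_j,\beta_j)\le G(e_j,1)+G(\alpha'_j,\beta_j).\tag{7}$$

If $\alpha_j\ge e_{j-1}$, the two sides are equal. Otherwise $e_j=\alpha_j$ and $\alpha_j'=e_{j-1}$, and (7) holds because

$$G(\alpha,1)-G(\alpha,\beta_j)=\frac{1-\beta_j}{1+(m-1)\alpha}$$

is nonincreasing in $\alpha$.

We have $G(e_0,1)=\mu_0$ and $G(e_n,1)=G(0,1)=1$. Summing (7) over $j=1,\dots,n$ and applying Claim 6 gives

$$C_m(W)\le1+\sum_{j=1}^nG(\alpha'_j,\beta_j)\le1+\sum_{j=1}^n\psi_m(r_j),\qquad r_j=\frac{\omega(\beta_j)}{\omega(\alpha_j')} .$$

Each pair $(e_j,\alpha'_j)$ is a reordering of $(e_{j-1},\alpha_j)$, and $e_n=\alpha_n$. Therefore $\alpha_1',\dots,\alpha_n'$ is a permutation of $\alpha_0,\dots,\alpha_{n-1}$. By (6), $\prod_jr_j=s_n/s_0\le\rho$. The last statement follows from $\psi_m(r_j)\le c_m\ln r_j$. ∎

## 3.3 Worst-case problem setting

We define an instance $\Phi_{WC}(n,r,z,\sigma)$ for an integer $n\ge1$, real numbers $r>z>1$ and $\sigma>0$, and every large $B$. It will be used again in Chapter 4.

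Put $y=r/z$. Let $f(0)=0$, let $f(r^i)=y^i$ for all $i\in\mathbb Z$, and let $f$ be linear between consecutive powers of $r$. Its successive slopes fall by a factor of $z$, so $f$ is concave.

There are $k=n+1$ keywords, given by $\Lambda_0=0$ and

$$\Lambda_i=r^{i-k},\qquad\pi_i=\frac{f(\Lambda_i)-f(\Lambda_{i-1})}{\Lambda_i-\Lambda_{i-1}}\qquad(1\le i\le k).$$

Thus $R\le f$, with equality on $[r^{-n},1]$.

The day lengths are $N_0=\lfloor\sigma B\rfloor$ and $N_j=\lfloor N_0r^j\rfloor$ for $1\le j\le n$. The spread is at most $r^n$. Also $N_j/B\le\sigma r^j$, and $N_j/B\to\sigma r^j$ as $B\to\infty$. Length $N_j$ has probability $p_j/Z$, where $Z=\sum_jp_j$ and the $p_j$ are as follows.

| Day type | $j=0$ | $0<j<n$ | $j=n$ |
|---|---|---|---|
| $p_j$ | $\sum_{i\le0}y^i$ | $z^{-j}$ | $\sum_{i\ge n}z^{-i}$ |

Finally, we set

$$K=\sum_{i<0}y^i+\sum_{i\ge0}z^{-i}=\frac{z(r-1)}{(z-1)(r-z)}>1,\qquad\alpha=\frac{z-1}{r-1}.$$

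**Lemma 8** *In $\Phi_{WC}(n,r,z,\sigma)$ we have $H(t)\to\frac{\sigma K}Zf(t/\sigma)$ as $B\to\infty$, for $\sigma\le t\le\sigma r^n$. Moreover, for every $m$,*

$$U_m\le\frac{\sigma K}Z\Big(m\alpha+\frac{1-\alpha}\sigma\Big).$$

**Proof:** For all $t\ge0$,

$$\sum_{j=0}^np_j\min(t,r^j)\le\sum_{i\in\mathbb Z}z^{-i}\min(t,r^i)=Kf(t).$$

The inequality holds term by term. For $i\le0$ we use $y^i\min(t,1)\le z^{-i}\min(t,r^i)$, and for $i\ge n$ we use $\min(t,r^n)\le\min(t,r^i)$. Both are equalities when $1\le t\le r^n$. The identity holds because its two sides agree at the powers of $r$ and are linear between them. This gives the stated limit, and also $H(t)\le\frac{\sigma K}Zf(t/\sigma)$ for all $t$.

Next we show that

$$f(q)f(t)\le\alpha+(1-\alpha)qt\qquad\text{for all }q,t\ge0.\tag{8}$$

The line $u\mapsto\alpha+(1-\alpha)u$ agrees with $f$ on $[1/r,1]$, so by concavity it lies above $f$ everywhere. If $q$ and $t$ are powers of $r$, then $f(q)f(t)=f(qt)$, and (8) follows. On each rectangle $[r^i,r^{i+1}]\times[r^j,r^{j+1}]$, both sides of (8) are affine in each variable separately. The inequality therefore extends from the four corners to the whole rectangle. It is trivial when $qt=0$.

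Hence $R(q)H(t)\le\frac{\sigma K}Z(\alpha+(1-\alpha)qt/\sigma)$. Summing over $m$ pairs with $\sum_gq_gt_g\le1$ completes the proof. ∎

**Claim 9** *For all $m,n\ge1$ and $r>1$ there is a $z$ such that $\Phi_{WC}(n,r,z,1)$ satisfies*

$$\liminf_{B\to\infty}\frac{E[V(X)]}{U_m}\ge(n+1)\psi_m(r).$$

*For $m=1$ the right side can be replaced by $1+n\psi_1(r)$.*

**Proof:** For $0\le j\le n$ we have $V(r^j)=r^jf(r^{-j})=z^j$. Hence $E[V(X)]$ tends to $\sum_jp_jz^j/Z=(n+K)/Z$.

Put $\beta=r\alpha/z$. Since $z=1+(r-1)\alpha$, we have $\omega(\beta)=r\,\omega(\alpha)$. Also $\beta-\alpha=1/K$. By Lemma 8, the lower limit is at least

$$\frac{n+K}{K(1+(m-1)\alpha)}=(n+K)\,G(\alpha,\beta).$$

As $z$ ranges over $(1,r)$, $\alpha$ ranges over $(0,1)$. So by Claim 6 we can choose $z$ with $G(\alpha,\beta)=\psi_m(r)$. The first statement follows from $K>1$. For $m=1$ we have $K\,G(\alpha,\beta)=1$, which gives the second. ∎

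## 3.4 The loss of $m$ budgets

The error terms in Lemmas 1 and 2 do not depend on the instance. Upper bounds on $E[V(X)]/F_m$ therefore give upper bounds on $L_m$. By Lemmas 2 and 3(a), Claim 9 gives lower bounds on $L_m$.

**Theorem 10** *For all $m\ge1$ and $\rho>1$ we have $L_m(\rho)\ge c_m\ln\rho$. If $c_m\ln\rho\ge2m$, then also*

$$L_m(\rho)\le c_m\ln\rho+3 .$$

**Proof:** For the upper bound, Lemma 7 allows us to take $C=1+c_m\ln\rho$ in Lemma 4. Since $C\ge2m$, we have $C/(C-m)\le2$.

For the lower bound we show that $L_m(\rho)\ge\psi_m(r)\ln\rho/\ln r$ for each $r>1$. If $r>\rho$, the right side is less than $1$, while $L_m(\rho)\ge1$ by Lemma 2. Otherwise we apply Claim 9 with $n=\lfloor\ln\rho/\ln r\rfloor$. ∎

For prefix policies the two bounds meet, at every spread and for every number of keywords.

**Theorem 11** *For all $\rho>1$ and $k\ge2$,*

$$L_1(\rho,k)=1+(k-1)\tanh\frac{\ln\rho}{4(k-1)},\qquad L_1(\rho)=1+\frac14\ln\rho .$$

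**Proof:** We have $\psi_1(r)=(\sqrt r-1)/(\sqrt r+1)=\tanh(\frac14\ln r)$. In Lemma 7, pad the list $r_1,\dots,r_n$ with ones until it has $k-1$ entries. Since $\tanh$ is increasing and concave on $[0,\infty)$, the weight $C_1(W)$ is at most the first expression in the theorem. Lemma 4 then gives the upper bound.

Claim 9 with $n=k-1$ and $r=\rho^{1/(k-1)}$ gives the matching lower bound. The second formula follows from $\tanh u\le u$ and from letting $k\to\infty$. ∎

The improvement with $m$ continues, to first order, until $m$ is about $\ln\rho$.

**Corollary 1** *As $\min(m,\rho)\to\infty$,*

$$L_m(\rho)=(1+o(1))\,\frac{\ln\rho}{\ln\min(m,\ln\rho)} .$$

**Proof:** We first show that $c_m\ln m\to1$. For $r\ge m$ we have $\psi_m(r)/\ln r\le1/\ln m$. The same holds for $r<m$, because $\psi_m(r)\le(r-1)/m$ and $(r-1)/\ln r$ is increasing. In the other direction, $r=m\ln m$ gives $\psi_m(r)/\ln r=(1-o(1))/\ln m$.

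Put $\ell=\ln\rho$ and $m'=\min(m,\lfloor\ell/\ln^2\ell\rfloor)$. Then $\ln m'=(1+o(1))\ln\min(m,\ell)$, and eventually $c_{m'}\ell\ge2m'$. The upper bound follows from $L_m\le L_{m'}$ and Theorem 10.

For $m\le\ell$, the lower bound also follows from Theorem 10. For $m>\ell$, apply Claim 9 with $M=\lceil\ell\rceil$ budgets, $r=M\ln M$ and $n=\lfloor\ell/\ln r\rfloor$. For large $\ell$ this instance has at most $M$ day lengths, so $OPT_m\le ON\le BU_M$ by Lemma 3(b). The loss is thus at least $\ell\,\psi_M(r)/\ln r=(1-o(1))\ell/\ln\ell$. ∎

# Chapter 4: Competing with Per-Keyword Budgets

The oracle has information that the advertiser lacks. In this chapter the benchmark has the same information as the advertiser, but no limit on its number of budgets. Our upper bound holds against every online policy, and our lower bound needs only per-keyword budgets. Throughout, $x=(\ln\rho)/m$, and $o(1)$ denotes a function of $x$ alone that tends to zero as $x\to\infty$.

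## 4.1 Upper Bound

**Claim 12** *We have $A_m(\rho)\le(1+o(1))\,x/\ln x$. For $m\ge2$ we also have $A_m(\rho)\le(m\rho)^{1/(m-1)}+1/m$.*

**Proof:** Let $q$ be the schedule of Lemma 3(b). By Lemma 1 it suffices to bound $\mathrm{val}(q)/F_m$.

We use the following observation. Suppose that $q'\ge0$ is constant on each of at most $m$ disjoint intervals, vanishes elsewhere, and satisfies $\int q'\le1$. Then $\int S\,R(q')\le F_m$. Indeed, sorting the intervals by height and moving them to the left gives an $m$-step schedule. This cannot lower the value, since $S$ is nonincreasing.

Put $J=\lceil\log_2\rho\rceil$. For $0\le i<J$, let *level* $i$ be the interval of times at which $2^{-i-1}<aq(t)\le2^{-i}$. At all other times $q(t)\le1/(\rho a)$. Those times contribute at most $F_m$ to $\mathrm{val}(q)$, by comparison with the schedule that equals $1/(\rho a)$ on $[0,\rho a)$.

Fix an integer $D\ge1$. Group the levels into $\lceil J/D\rceil$ blocks of at most $D$ consecutive levels. Group the blocks into $\lceil J/(mD)\rceil$ classes of at most $m$ blocks. There are two kinds of classes.

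1. The integral of $q$ over the class is at most $2^{-D}$. On each of its blocks we raise $q$ to its maximum there, which multiplies $q$ by at most $2^D$. By the observation, the class contributes at most $F_m$.
2. The integral exceeds $2^{-D}$. There are fewer than $2^D$ such classes. Each splits into $D$ sets of at most $m$ levels. On each level we lower $q$ to its minimum there. This keeps at least half of the value, since $R(u/2)\ge R(u)/2$. By the observation, the class contributes at most $2DF_m$.

Altogether,

$$\frac{\mathrm{val}(q)}{F_m}\le1+\Big\lceil\frac J{mD}\Big\rceil+2^{D+1}D\le\frac x{D\ln2}+3+2^{D+1}D .$$

Taking $D=\lfloor\log_2(x/\ln^3x)\rfloor$ proves the first bound.

For the second bound, put $\gamma=(m\rho)^{1/(m-1)}$. On $[0,\rho a)$, round $q$ up to the nearest of the $m$ values $\gamma^{-i}/a$, $0\le i<m$. The smallest of these is $1/(m\rho a)$, so the new integral is at most $\gamma+1/m$. Dividing by $\gamma+1/m$ gives an $m$-step schedule. By the concavity of $R$, its value is at least $\mathrm{val}(q)/(\gamma+1/m)$. ∎

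## 4.2 Lower Bound

**Claim 13** *For large $x$ there are instances of spread at most $\rho$ on which, for all large $B$, per-keyword budgets earn at least $(1-o(1))\frac x{\ln x}\cdot OPT_m$.*

**Proof:** We use $\Phi_{WC}(n,r,z,\sigma)$ with

$$r=x,\qquad y=\frac rz=\sqrt{\ln x},\qquad n=\Big\lfloor\frac{mx}{\ln x}\Big\rfloor,\qquad\sigma=\frac rn .$$

Its spread is at most $r^n\le e^{mx}=\rho$. We have $\alpha\le z/r=1/y$ and $1/\sigma\le m/y^2$. By Lemmas 3(a) and 8,

$$\frac{OPT_m}B\le\frac{\sigma K}Z\cdot\frac my\Big(1+\frac1y\Big).$$

Consider the schedule with steps $j=0,\dots,n-1$, where step $j$ has height $r^{-j-1}$ and ends at time $\sigma r^j$. Its integral is at most $n\sigma/r=1$. By Lemma 8, the limit of its value as $B\to\infty$ is at least

$$\sum_{j=0}^{n-1}y^{-j-1}\cdot\frac{\sigma K}Z\big(y^j-y^{j-1}\big)=\frac{\sigma K}Z\cdot\frac ny\Big(1-\frac1y\Big).$$

The heights of the steps are $\Lambda_n,\dots,\Lambda_1$. Each campaign that Lemma 1 builds for this schedule therefore consists of one whole keyword, and the policy is a vector of per-keyword budgets. The lower limit of its profit divided by $OPT_m$ is at least

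$$\frac nm\cdot\frac{y-1}{y+1}=(1-o(1))\frac x{\ln x}.\qquad∎$$

**Theorem 14** *As $x=(\ln\rho)/m\to\infty$, uniformly in $m$,*

$$A_m(\rho)=(1+o(1))\,\frac x{\ln x}.$$

*The same holds if $ON$ is replaced by the best profit of per-keyword budgets. For $0<\varepsilon\le\frac12$, some $m=O(\varepsilon^{-1}\ln(\rho/\varepsilon))$ satisfies $A_m(\rho)\le1+\varepsilon$.*

**Proof:** Per-keyword budgets form an online policy, so the first two statements follow from Claims 12 and 13. The last follows from the second bound of Claim 12. ∎

The case $m=1$ measures the difference between the two kinds of control in [1]. Prefix policies are optimal under a single budget, but in the same stochastic model per-keyword budgets can earn $(1+o(1))\ln\rho/\ln\ln\rho$ times as much, and this factor is the largest possible.

# References

[1] Y. Netzer. Keyword Optimization in Search-Based Advertising Markets. M.Sc. thesis, Tel Aviv University, supervised by Y. Mansour.

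[2] P. Rusmevichientong and D. P. Williamson. An adaptive algorithm for selecting profitable keywords for search-based advertising services. ACM Conference on Electronic Commerce, 2006.

[3] S. Muthukrishnan, M. Pál and Z. Svitkina. Stochastic models for budget optimization in search-based advertising. WINE, 2007.

[4] M. Hajiaghayi, R. Kleinberg and T. Sandholm. Automated online mechanism design and prophet inequalities. AAAI, 2007.

[5] R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala and K. Wang. Predict and match: prophet inequalities with uncertain supply. arXiv:2001.06779, 2020.

[6] S. R. Balseiro, C. Kroer and R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606, version of June 2023.

[7] M. O. Ball and M. Queyranne. Toward robust revenue management: competitive analysis of online booking. Operations Research 57(4), 2009.

[8] S. Perez-Salazar, M. Singh and A. Toriello. The IID prophet inequality with limited flexibility. arXiv preprint, 2022.

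[9] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. Management Science 40(8), 1994.

[10] Y. Bai, O. El Housni, B. Jin, P. Rusmevichientong, H. Topaloglu and D. P. Williamson. Fluid approximations for revenue management under high-variance demand. Management Science 69(7), 2023.

[11] W. G. Madow. On the theory of systematic sampling, II. Annals of Mathematical Statistics 20, 1949.

[12] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics 17, 1965.

[13] T. Leinster and S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. Geometriae Dedicata 164, 2013.
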